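# Conflict Width: The Parallelism of Conflict-free Machine Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far a stochastic optimization algorithm can be parallelized in shared memory when its updates are black boxes and its output must equal the serial output. The answer is governed by a new parameter of the conflict graph, the *conflict width* $\Lambda$, which greedy elimination approximates within a constant factor. For every conflict graph on $n$ updates, a constant number of random passes needs $\Omega(\Lambda/\log n)$ parallel rounds, and $\Lambda\cdot 2^{O(\sqrt{\log n})}$ rounds suffice. The last factor is necessary even on trees. The conflict width is at most the maximum degree, the spectral radius and the treewidth, and can be polynomially smaller than all three at once.

This strengthens the main theorem of CYCLADES (Pan et al., 2016). We remove its $\log^2 n$ loss in speedup and its assumption on update sizes, and we allow polynomially more cores. When the updates have comparable costs, the best possible speedup is $n^{1\pm o(1)}/\Lambda$.

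## 1 Introduction

Lock-free methods in the style of HOGWILD! [NRRW11] let many cores write to one model. The resulting execution differs from the serial one and needs its own convergence proof. Pan et al. [PLT+16] showed that sparse problems can avoid this. Their method, CYCLADES, cuts the sampled updates into batches and gives each connected group of conflicting updates to one core, so it returns exactly the serial output.

Their main theorem concerns $n$ updates of total size $E_u$, largest size $\Delta_L$ and maximum conflict degree $\Delta$, with cost $\kappa$ per unit of size. It assumes that $\Delta_L$ is at most $\sqrt n$ times the average size. It states that, with high probability, $cn$ random updates can be executed in time

$$O\!\left(\frac{\kappa E_u}{P}\log^2 n\right)\qquad\text{on}\qquad P=O\!\left(\frac{n}{\Delta\,\Delta_L}\right)\text{ cores.}\tag{1}$$

Known tools go part of the way beyond (1). A dataflow scheduler has to wait only for the longest chain of conflicting updates. That chain can be bounded through $\Delta$ [BFS12] or, more sharply, through the spectral radius $\rho$ of the conflict graph [Bra20]. Neither parameter is the right one. A star has $\rho=\sqrt{n-1}$, yet its chains grow by only about $\log n/\log\log n$ per pass [Bra20]. The spectral radius counts walks, and many walks are of little use if they all wait for the same update to be sampled.

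In this work we identify a parameter that is correct, up to $n^{o(1)}$, on every graph. We eliminate updates one at a time, as in Gaussian elimination, but we *truncate every entry at one*, because a dependency cannot have probability greater than one. If the elimination finishes, a large batch contains no long chain. If it stalls, the remaining updates produce a long chain, which no black-box algorithm can bypass. This two-sided estimate is our main contribution. The scheduler that turns it into a running time is assembled from standard parts.

Section 2 gives the setting and an informal statement. Section 3 develops the main theorem, and Section 4 compares it with earlier bounds. Section 5 covers related work and Section 6 concludes. The longer proofs are in the appendices.

## 2 Stochastic Updates and Their Conflict Width

We use the Stochastic Updates model of [PLT+16], which includes SGD and sparse forms of SVRG and SAGA. Update $u_i$ reads and writes a nonempty set $\mathcal S_i$ of coordinates of a shared model $\mathbf x$. It occupies one core for time $\kappa d_i$, where $d_i=|\mathcal S_i|$ and $\kappa\ge1$.

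> **Algorithm 1: Serial stochastic updates**
> 1. Draw $i_1,\dots,i_T$ independently and uniformly from $\{1,\dots,n\}$.
> 2. For $t=1,\dots,T$, perform *step* $t$: $\mathbf x_{\mathcal S_{i_t}}\leftarrow u_{i_t}(\mathbf x_{\mathcal S_{i_t}})$.

Throughout, $T=cn$ for a constant $c\ge1$. Logarithms are in base 2, and "with high probability" (w.h.p.) means with probability $1-O(1/n)$. Word operations, including the usual atomic ones, take unit time.

**Graphs and chains.** Only the pattern of shared variables matters to us.

**Definition 1.** The bipartite graph $G_u$ joins update $i$ to the variables in $\mathcal S_i$. It is given by adjacency arrays and has no isolated vertices. Put $E_u=\sum_i d_i$, $\Delta_L=\max_i d_i$ and $d_{\min}=\min_i d_i$. The *conflict graph* $G_c$ joins two distinct updates if they share a variable. Its maximum degree is $\Delta$ and its adjacency spectral radius is $\rho$.

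**Definition 2.** A *chain* is an increasing sequence of steps in which consecutive steps share a variable. The *depth* $H$ is the largest number of steps in a chain. The *weighted depth* $H_w$ is the largest value of $\sum d_{i_t}$ over a chain. The total size of the sample is $Z=\sum_{t\le T}d_{i_t}$.

**The conflict width.** Fix a graph $G$ and a real number $\lambda\ge1$. Give each pair of distinct vertices the weight $a_{xy}=1$ if they are adjacent and $a_{xy}=0$ otherwise. The *load* of a vertex $z$ is the sum of $a_{zy}$ over the other remaining vertices $y$. To *eliminate* $z$, delete it and set

$$a_{xy}\leftarrow\min\Big\{1,\ a_{xy}+\frac{a_{xz}\,a_{zy}}{2\lambda}\Big\}\qquad\text{for all remaining }x\ne y.\tag{2}$$

**Definition 3.** An elimination order is *$\lambda$-admissible* if every vertex has load at most $\lambda$ when it is eliminated. The *conflict width* $\Lambda(G)$ is the least $\lambda\ge1$ for which such an order exists. We write $\Lambda=\Lambda(G_c)$.

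For a fixed order, the weights are continuous and nonincreasing in $\lambda$. So the least value exists, and an admissible order stays admissible as $\lambda$ grows. Appendix A proves the following comparisons.

**Lemma 1.** *If $G$ has an edge, then*
$$\operatorname{degeneracy}(G)\le\Lambda(G)\le\min\{\rho(G),\operatorname{treewidth}(G)\}.$$
*Moreover, $\Lambda(G)\le\Lambda(G-F)+|F|$ for every vertex set $F$.*

**The main result.** We state it informally here and precisely in Theorem 5.

**Theorem 1 (informal).** *On every instance, the number of parallel rounds needed to reproduce Algorithm 1 with black-box updates is $\Lambda\cdot n^{\pm o(1)}$. A lock-free algorithm has speedup $\Omega(P)$ on up to $E_u/(\Delta_L\Lambda\,n^{o(1)})$ cores. If $\Delta_L/d_{\min}=n^{o(1)}$, the best speedup of any black-box algorithm, on any number of cores, is $n^{1\pm o(1)}/\Lambda$.*

**Example 1.** Consider SGD for a linear model in which every data point has $k$ nonzero features. The bound (1) gives speedup $\Omega(P/\log^2n)$ on up to $n/(k\Delta)$ cores. We obtain speedup $\Omega(P)$ on up to $n^{1-o(1)}/\Lambda$ cores, and this range is optimal up to $n^{o(1)}$ for every pattern of features.

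**Example 2.** Now let the lengths of the data points vary. Point $i$ has one private feature, and contains each of $d\le n^{O(1)}$ shared features independently with probability $s_i/d$, where $1\le s_i\le d$. Appendix G shows that w.h.p.

$$\Lambda=O\big((\sigma+\log n)\log^2n\big),\qquad \sigma=\frac1d\sum_i s_i^2.\tag{3}$$

Take $d=n$ and power-law lengths $s_i=(n/i)^\alpha$ with $0<\alpha<1/2$. Then $\sigma=O(1)$, and Chernoff bounds give $E_u=\Theta(n)$, $\Delta_L=\Theta(n^\alpha)$ and $\rho^2\ge\Delta=\Omega(n^\alpha)$. So (1) covers $O(n^{1-2\alpha})$ cores, and a spectral bound on the depth covers $O(n^{1-3\alpha/2})$. Our theorem covers $n^{1-\alpha-o(1)}$. This exponent is optimal, since the sample contains an update of size $n^{\alpha-o(1)}$.

**Remark 1.** Pan et al. treat a few updates of very high degree by a separate argument, which holds in expectation. Here the last part of Lemma 1 covers this case: each outlier adds at most one to $\Lambda$.

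## 3 Conflict Width: Measuring Dependencies

We first bound the depth from both sides. We then show that chains determine the running time, and combine the results at the end of the section.

**Large batches have short chains.** CYCLADES relies on a theorem of Krivelevich [Kri16] to show that a batch of $(1-\epsilon)n/\Delta$ steps has small components. Our batches can be much larger, and their components may be large. Their chains are nevertheless short.

**Theorem 2.** *Let $B\le n/(2\Lambda)$ and $k$ be positive integers. A given block of $B$ consecutive steps contains a chain of $2^k$ steps with probability at most*
$$(k+1)\,B\left(\frac{2\Lambda B}{n}\right)^k.$$

The proof is in Appendix B. In a chain of $2^k$ steps we find $k+1$ whose positions in the elimination order first decrease and then increase. The weights in (2) bound the probability of linking them.

**A stalled elimination forces a long chain.** For the converse we use *greedy elimination*, which removes any vertex of load at most $\lambda$ for as long as one exists. If vertices remain at the end, we say that it *stalls*.

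Appendix C shows that each remaining vertex then sends a flow to the other remaining vertices, and that the truncation in (2) keeps this flow from concentrating anywhere. By the Park–Pham theorem, the sample contains one of the walks carrying the flow. We repeat the argument from the end of that walk.

**Theorem 3.** *For every conflict graph, w.h.p.*
$$\Omega\!\left(\frac{\Lambda}{\log n}\right)\le H\le O(D),\qquad\text{where}\quad D=\min\Big\{\Lambda\,2^{4\sqrt{\log n}},\ \rho+\log n\Big\}.$$
*There are arbitrarily large trees, for which $\Lambda=1$, on which $H\ge2^{\Omega(\sqrt{\log n})}$ w.h.p.*

The term $\rho+\log n$ is a finite-time form of the known spectral bound [Bra20]. We keep it because it is sharper on nearly regular graphs. The trees are constructed in Appendix D. They show that no bound of the form $f(\Lambda)\operatorname{polylog}n$ can hold.

**Estimating the width.** Definition 3 minimizes over $n!$ orders, but the choice of order matters only up to a constant factor.

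**Theorem 4.** *Greedy elimination stalls if $\lambda<\Lambda$ and finishes if $\lambda\ge4\Lambda$, whichever eligible vertices it chooses.*

This is also proved in Appendix C. Trying $\lambda=1,2,4,\dots$ finds $\Lambda$ within a factor of 8, deterministically, in $O(n^3\log n)$ arithmetic operations. The scheduler below does not need to know $\Lambda$.

**Running the updates.** We use dataflow execution with work stealing [ABP01].

> **Algorithm 2: Dataflow stochastic updates**
> 1. Draw $i_1,\dots,i_T$ and list the pairs $(j,t)$ with $j\in\mathcal S_{i_t}$.
> 2. Sort the pairs. For each variable, link every step that uses it to the next such step.
> 3. Run the steps by non-blocking work stealing. A step becomes ready when all steps that link to it have finished.

Steps that share a variable run in their serial order. By induction, each step therefore reads the same values as in Algorithm 1, and no model variable is locked. A comparison sort in line 2 would cost a logarithmic factor. Appendix E avoids it by using the randomness of the sample.

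**Lemma 2.** *For every $P$, w.h.p. $Z=O(E_u+\Delta_L\log n)$ and Algorithm 2 takes time*
$$O\Big(\frac{\kappa Z}{P}+\kappa H_w\Big)+O\Big(\frac{E_u}{P}+\Delta_L+\log^2n\Big).$$

**Chains cannot be bypassed.** A *black-box algorithm* knows $G_u$, the sample and the initial model. It learns about $u_i$ only by evaluating it, which occupies a core for time $\kappa d_i$ before the answer is returned. It may choose any arguments, so speculation is allowed, and all other computation is free. A *round* is a set of evaluations whose arguments are chosen before any of their answers is seen.

**Lemma 3.** *Fix $G_u$, the sample and the initial model. Let the variables take values in $\{1,\dots,Q\}$, and let the $u_i$ be independent uniformly random maps. Consider a black-box algorithm on $P$ cores that makes at most $M$ evaluations. The probability that it returns the serial output in fewer than $H$ rounds, or in time less than $\kappa\max\{Z/P,H_w\}$, is at most $(T^2+MT+1)/Q$.*

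The proof is in Appendix F. Against polynomially many evaluations, variables of $O(\log n)$ bits suffice.

**Combining the results.** We can now state the main theorem.

**Theorem 5.** *Let $G_u$ be any update-variable graph and $P$ any number of cores. Sample $T=cn$ updates uniformly with replacement, and let $D=\min\{\Lambda\,2^{4\sqrt{\log n}},\rho+\log n\}$. Then w.h.p. the following hold, with lower bounds in the sense of Lemma 3.*

*(a) Algorithm 2 returns the serial output in time*
$$O\!\left(\frac{\kappa E_u}{P}+\kappa\Delta_LD+\log^2n\right).$$
*This is $O(\kappa E_u/P)$ for all $P\le E_u/(\Delta_LD+\log^2n)$.*

*(b) Every black-box algorithm needs $\Omega(\Lambda/\log n)$ rounds and time $\Omega(\kappa\,d_{\min}\Lambda/\log n)$, on any number of cores.*

*(c) Apart from an additive set-up cost $O(E_u/P+\Delta_L+\log^2n)$, the time of Algorithm 2 is optimal among black-box algorithms up to a constant factor.*

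*Proof.* Theorem 3 gives $H_w\le\Delta_LH=O(\Delta_LD)$. Since $D\ge\log n$, we also have $Z/P=O(E_u/P+\Delta_LD)$. Substituting in Lemma 2 proves (a). Part (b) follows from Lemma 3, Theorem 3 and $H_w\ge d_{\min}H$. Part (c) follows by comparing Lemmas 2 and 3. ∎

Part (a) implies (1). In the range of (1) we have $E_u/P=\Omega(\Delta\Delta_L)$, while $D\le\Delta+\log n$. So our bound is never worse there, and it saves the whole factor $\log^2n$ once $\Delta\ge\log^2n$.

Theorem 1 follows as well. Running all ready steps together takes exactly $H$ rounds. The serial time lies between $\kappa d_{\min}T$ and $\kappa\Delta_LT$, so (a) and (b) determine the best speedup when $\Delta_L/d_{\min}=n^{o(1)}$.

## 4 Evaluation of the Bounds

Our comparison is analytic, and we report no experiments. Every graph is the conflict graph of an instance with equal update sizes: use one variable per edge and pad with private variables. The table gives orders of magnitude. By Theorem 3, its last column is the true depth up to $n^{o(1)}$.

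| Conflict graph | $\Delta$ | $\rho$ | Treewidth | Degeneracy | $\Lambda$ |
|---|---|---|---|---|---|
| $k$-regular | $k$ | $k$ | at least $k$ | $k$ | $k$ |
| $K_{a,b}$ with $a\le b$ | $b$ | $\sqrt{ab}$ | $a$ | $a$ | $a$ |
| $K_m$, each edge subdivided $s$ times, $s\ge2$ fixed | $m$ | $\sqrt m$ | $m$ | $1$ | $m^{1/(s+1)}$ |

The first two rows follow from Lemma 1. For the third, take $\lambda\ge2$ and eliminate the subdivision vertices, whose loads are at most 2. This leaves a clique with all weights $(2\lambda)^{-s}$. Its loads and its spectral radius equal $(m-1)(2\lambda)^{-s}$. If this is at most $\lambda$, the elimination can be finished, by Appendix A. Otherwise it has stalled, and Theorem 4 gives $\Lambda>\lambda/4$. Hence $\Lambda=\Theta(m^{1/(s+1)})$, and on this graph each of the four classical parameters misses the depth by a power of $n$.

## 5 Related work

The closest work is CYCLADES [PLT+16], whose model and goal we adopt. Analyses of HOGWILD!-type methods, such as [NRRW11, MPP+15], prove convergence under assumptions on the objective and do not reproduce the serial output.

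Counting paths bounds the depth of a random order by $O(\Delta+\log n)$ [BFS12, HKSL14]. Much smaller depth is possible for particular update rules, such as greedy independent set [FN18, MS26] and single-site dynamics under a Dobrushin-type condition [LY21]. Those results use the structure of the rule, so Lemma 3 does not apply to them.

The depth $H$ is also the height of ballistic deposition on $G_c$. Building on [AAK01], Braun [Bra20] bounded its growth rate by $O(\rho+1)$ and found the rate on stars. His bound is the best general one that we know of. Spectral quantities also control component sizes in percolation [HP15, CMW26]. The non-backtracking spectral radius used in [HP15] would not serve here, since it equals $\sqrt{b-1}$ on $K_{2,b}$. We know of no earlier estimate of $H$ by a deterministic parameter that is tight up to $n^{o(1)}$ on all graphs.

Our proofs borrow several ideas.

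- Rule (2) is a damped and truncated form of elimination with fill-in [RTL76]. The greedy procedure resembles smallest-last ordering [MB83].
- The marking argument in Appendix B is the usual proof that long paths have large treedepth [NO12]. Cutting a walk at its records is familiar from generalized coloring numbers [KY03].
- The cover cost is an ordered form of the expectation threshold [KK07]. Bounding it from below by a spread measure follows Talagrand [Tal10].
- Bounds on schedules in terms of work and depth go back to [Gra69]. Lemma 3 adapts the standard argument that hash chains are sequential [MMV13].

## 6 Conclusion

The conflict width determines, up to a subpolynomial factor, how many rounds a serially equivalent execution needs on any instance. It replaces the maximum degree in the CYCLADES theorem, and the resulting speedup has no logarithmic loss.

Some questions remain. We do not know whether the factor $\log n$ in the lower bound is needed, and we prove that bound only for sampling with replacement. When update sizes differ polynomially, Algorithm 2 is still optimal in the sense of Theorem 5(c), but we have no comparable formula for $H_w$.

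## A Basic Properties of the Width

Here we prove Lemma 1.

**Degeneracy.** Weights never decrease, so the load of a vertex is at least its number of remaining neighbors in $G$. In a $\lambda$-admissible order, every vertex thus has at most $\lambda$ later neighbors.

**Treewidth.** A graph of treewidth $k$ has an order in which every vertex has at most $k$ neighbors at its deletion, where each deletion turns the neighborhood into a clique. In that order, (2) creates positive weights only on edges of the filled graph. Weights are at most 1, so the loads at elimination are at most $k$.

**Spectral radius.** Suppose the current weight matrix $A$, with zero diagonal, has spectral radius at most $\lambda$. Its average row sum is at most $\lambda$, so some vertex $z$ can be eliminated. Let $A'$ be the matrix without $z$, and let $a$ be the vector of weights from $z$ to the other vertices.

Since $\lambda I-A$ is positive semidefinite, so is its Schur complement $\lambda I-A'-aa^\top/\lambda$. The nonnegative matrix $A'+aa^\top/\lambda$ therefore has spectral radius at most $\lambda$. It dominates the new weight matrix entrywise, so the hypothesis persists and the elimination finishes.

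**Outliers.** Take $\lambda=\Lambda(G-F)+|F|$, use an optimal order for $G-F$, and put $F$ last. The vertices of $F$ add at most $|F|$ to any load.

## B Upper Bounds on the Depth

**The cost of a family of words.** A *word* is a finite sequence of vertices. A family $\mathcal G$ of words *covers* a family $\mathcal A$ if every word of $\mathcal A$ contains a word of $\mathcal G$ as a subsequence, not necessarily contiguous. For finite $\mathcal A$ and $q>0$, define

$$\operatorname{cost}_q(\mathcal A)=\min_{\mathcal G\text{ covers }\mathcal A}\ \sum_{g\in\mathcal G}q^{|g|}.$$

The empty word covers everything, so every cost is at most 1. Taking unions and concatenations of covers gives

$$\operatorname{cost}_q(\mathcal A\cup\mathcal B)\le\operatorname{cost}_q(\mathcal A)+\operatorname{cost}_q(\mathcal B),\qquad\operatorname{cost}_q(\mathcal A\mathcal B)\le\operatorname{cost}_q(\mathcal A)\operatorname{cost}_q(\mathcal B).$$

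If $\mathcal B$ covers $\mathcal A$, then $\operatorname{cost}_q(\mathcal A)\le\operatorname{cost}_q(\mathcal B)$.

A block of $B$ samples contains a given word $g$ as a subsequence with probability at most $\binom B{|g|}n^{-|g|}\le(B/n)^{|g|}$. So it contains some word of $\mathcal A$ with probability at most $\operatorname{cost}_{B/n}(\mathcal A)$.

Number the vertices $1,\dots,n$ in a $\Lambda$-admissible order. For $x\ne y$, let $\mathcal W_{xy}$ consist of the interiors of the paths from $x$ to $y$ whose interior vertices are all less than $\min\{x,y\}$. An edge $xy$ contributes the empty word. By reversal, $\mathcal W_{xy}$ and $\mathcal W_{yx}$ have the same cost.

**Lemma 4.** *If $q\le1/(2\Lambda)$, then $\sum_{y>x}\operatorname{cost}_q(\mathcal W_{xy})\le\Lambda$ for every $x$.*

*Proof.* Let $a^k$ denote the weights after $k$ eliminations. For distinct $x,y>k$, let $\mathcal W^k_{xy}$ consist of the interiors of paths from $x$ to $y$ whose interior vertices are at most $k$. A path visits $k$ at most once, so

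$$\mathcal W^k_{xy}\subseteq\mathcal W^{k-1}_{xy}\ \cup\ \mathcal W^{k-1}_{xk}\,\{k\}\,\mathcal W^{k-1}_{ky}.$$

We claim that $\operatorname{cost}_q(\mathcal W^k_{xy})\le a^k_{xy}$. This is clear for $k=0$. Inductively, the cost is at most $\min\{1,\,a^{k-1}_{xy}+q\,a^{k-1}_{xk}a^{k-1}_{ky}\}\le a^k_{xy}$. Taking $k=x-1$ bounds the sum in the lemma by the load of $x$ at its elimination. ∎

**Proof of Theorem 2.** Put $q=B/n$. Call $i_t$ the label of step $t$. Consecutive labels in a chain are equal or adjacent.

Given a chain of $2^k$ steps, mark a step with the largest label. Keep the longer of the two stretches on its sides, and repeat within that stretch. After $i\le k$ marks the stretch has at least $2^{k-i}$ steps, so we can make $k+1$ marks. In time order, their labels satisfy

$$z_0\ge\dots\ge z_j\le\dots\le z_k,\tag{4}$$

where $z_j$ is the mark made last. All labels between two neighboring marks are at most the smaller of the two marked labels, because they lay in the current stretch when the second of these marks was made.

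If $z_i\ne z_{i+1}$, erasing loops between these marks leaves a path whose interior is in $\mathcal W_{z_iz_{i+1}}$. For equal labels, let $\mathcal W_{xx}$ consist of the empty word. The block then contains a word of

$$\{z_0\}\,\mathcal W_{z_0z_1}\{z_1\}\cdots\mathcal W_{z_{k-1}z_k}\{z_k\}$$

for some sequence satisfying (4).

We sum the costs of these families. There are $k+1$ choices of $j$, and the letter $z_j$ contributes at most $nq=B$. Moving outward from $z_j$, each further letter and its connecting family contribute at most

$$q\max_x\sum_{y\ge x}\operatorname{cost}_q(\mathcal W_{xy})\le q(\Lambda+1)\le2q\Lambda.$$

The total is at most $(k+1)B(2q\Lambda)^k$. ∎

**Proof of the upper bound in Theorem 3.** Put $k=\lceil2\sqrt{\log n}\rceil$ and $B=\lfloor n/(2^{k+1}\Lambda)\rfloor$. If $B=0$, then $H\le T<c\,2^{k+1}\Lambda$ and we are done.

Otherwise cover the sample by at most $2T/B\le8c\Lambda2^k$ blocks of $B$ steps. By Theorem 2, the probability that some block has a chain of $2^k$ steps is at most $2T(k+1)2^{-k^2}=O(1/n)$. Outside this event, $H\le8c\Lambda4^k=O(\Lambda2^{4\sqrt{\log n}})$.

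For the spectral term, let $A$ be the adjacency matrix. A chain of $h$ steps has at most $\mathbf 1^\top(A+I)^{h-1}\mathbf 1\le n(\rho+1)^{h-1}$ possible label sequences. Hence

$$\Pr(H\ge h)\le\binom Th n^{-h}\,n(\rho+1)^{h-1}\le n\left(\frac{ec(\rho+1)}h\right)^h.$$

This is at most $1/n$ when $h\ge\max\{2ec(\rho+1),\,2\log n\}$. ∎

## C Lower Bound on the Depth

Suppose that greedy elimination with parameter $\lambda$ stalls, leaving a set $U$. For $x\in U$, we construct a family of walks from $x$ that is expensive to cover.

**Lemma 5.** *For each $x\in U$ there is a finite family $\mathcal A_x$ of words such that:*

*(i) if $z_1\dots z_\ell\in\mathcal A_x$, then $x,z_1,\dots,z_\ell$ is a walk in $G_c$ ending in $U\setminus\{x\}$;*

*(ii) $\operatorname{cost}_{2/\lambda}(\mathcal A_x)>1/2$.*

*Proof.* Put $p=1/(2\lambda)$. Number the eliminated vertices $1,\dots,m$ in order, and let $U=\{m+1,\dots,n\}$. Let $a^k$ denote the weights after $k$ eliminations. For $z\le m$ and distinct $x,y>z$, choose $\theta^z_{xy}=\theta^z_{yx}\in[0,1]$ with

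$$a^z_{xy}=a^{z-1}_{xy}+p\,\theta^z_{xy}\,a^{z-1}_{xz}a^{z-1}_{zy}.\tag{5}$$

Thus $\theta^z_{xy}$ is the fraction of the new weight that survives truncation.

*Step 1: a mass on walks.* Call a walk $\omega=(\omega_0,\dots,\omega_\ell)$ with $\ell\ge1$ *proper* if its interior vertices are at most $m$ and any two occurrences of one vertex are separated by a larger vertex. A contiguous piece of a proper walk is proper. The largest vertex of a proper walk occurs once, so by induction there are finitely many proper walks.

Consider an interior position of a proper walk, holding $z$. If there are larger vertices on both sides of it, let $x$ and $y$ be the nearest ones, and give the position the factor $\theta^z_{xy}$. Properness ensures $x\ne y$. Otherwise give it the factor 1. The *mass* $\mu(\omega)$ is $p^\ell$ times the product of these factors.

Mass is invariant under reversal. When a proper walk is cut at an interior position into pieces $\omega'$ and $\omega''$, each factor is either kept or replaced by 1. Hence

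$$\mu(\omega)\le\mu(\omega')\,\mu(\omega'').\tag{6}$$

*Step 2: the mass represents the weights.* For $0\le k\le m$ and distinct $x,y>k$, we claim that

$$\sum\{\mu(\omega):\ \omega\text{ proper, from }x\text{ to }y,\text{ with interior vertices}\le k\}=p\,a^k_{xy}.\tag{7}$$

For $k=0$ the only possible walk is an edge. For $k\ge1$, a walk in the sum visits $k$ at most once. The walks that visit $k$ correspond exactly to pairs of proper walks $\omega'$ from $x$ to $k$ and $\omega''$ from $k$ to $y$, both with interior vertices below $k$.

Every interior position of either piece has larger vertices on both sides within that piece. Therefore $\mu(\omega)=\theta^k_{xy}\,\mu(\omega')\mu(\omega'')$. Induction and (5) give (7).

*Step 3: no pair of vertices carries much mass.* Let $W(x,y)$ be the total mass of all proper walks from $x$ to $y$, where $x=y$ is allowed. We claim that

$$W(x,y)\le4p\ \text{ for all }x,y,\qquad\sum_{y\in U}W(z,y)\le1\ \text{ for all }z\notin U.\tag{8}$$

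Define a strictly upper triangular matrix by $L_{xy}=p\,a^{x-1}_{xy}$ if $x\le m$ and $x<y$, and $L_{xy}=0$ otherwise. Its row sums are at most $p\lambda=1/2$, by the greedy rule. Its entries are at most $p$, by the truncation. Thus $R=\sum_{r\ge1}L^r$ has row sums at most 1. Since $R=(I+R)L$, its entries are at most $2p$.

Consider a proper walk that starts at $x\le m$ and ends at its largest vertex $v$. Cut it at its left-to-right records $x=v_0<v_1<\dots<v_r=v$. For $i<r$ we have $v_i\le m$, and by properness the interior of the piece from $v_i$ to $v_{i+1}$ lies strictly below $v_i$. By (6) and (7), all such walks have total mass at most $R_{xv}$. A proper walk from $z\notin U$ to $U$ ends at its largest vertex, so the second part of (8) follows.

If $x,y\in U$, then $W(x,y)=p\,a^m_{xy}\le p$ when $x\ne y$, and $W(x,x)=0$. Otherwise, distinguish whether the largest vertex of the walk is its last, its first, or an interior vertex, and in the third case cut the walk there. This gives

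$$W(x,y)\le R_{xy}+R_{yx}+\sum_vR_{xv}R_{yv}\le2p+2p,$$

because at most one of $R_{xy}$ and $R_{yx}$ is nonzero. This proves (8).

*Step 4: the cost.* Let $\mathcal A_x$ consist of the words $\omega_1\dots\omega_\ell$ of the proper walks from $x$ to $U\setminus\{x\}$. By (7), their total mass is $p$ times the final load of $x$. The elimination has stalled, so this exceeds $p\lambda=1/2$.

Fix a nonempty word $g=z_1\dots z_k$. Cut each walk whose word contains $g$ at the positions of one occurrence of $g$. The pieces run from $x$ to $z_1$, from each $z_i$ to $z_{i+1}$, and, if $z_k\notin U$, from $z_k$ to $U$. They determine the walk. By (6) and (8), these walks have total mass at most $(4p)^k$.

Every cover $\mathcal G$ of $\mathcal A_x$ by nonempty words therefore has $\sum_{g\in\mathcal G}(4p)^{|g|}>1/2$. A cover containing the empty word has sum at least 1. Since $4p=2/\lambda$, (ii) follows. ∎

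**Proof of Theorem 4.** If $\lambda<\Lambda$, no order is admissible, so the procedure stalls. Suppose that it stalls with $\lambda\ge4\Lambda$, and put $q=2/\lambda\le1/(2\Lambda)$.

Now number the vertices in a $\Lambda$-admissible order, and let $x$ be the first vertex of $U$ in that order. Each word of $\mathcal A_x$ has a first letter $y$ with $y>x$. Erasing loops in the walk from $x$ to that letter shows that $\bigcup_{y>x}\mathcal W_{xy}\{y\}$ covers $\mathcal A_x$. Lemma 4 gives $\operatorname{cost}_q(\mathcal A_x)\le q\Lambda\le1/2$, contradicting Lemma 5. ∎

To pass from cost to probability we use the Park–Pham theorem [PP24] in Bell's form. A family $\mathcal H$ of subsets of a finite set $X$ is *$q$-small* if there is a family $\mathcal G$ with $\sum_{g\in\mathcal G}q^{|g|}\le1/2$ such that every member of $\mathcal H$ contains a member of $\mathcal G$.

**Theorem 6** ([Bel23, Theorem 3]). *Suppose that $\mathcal H$ is not $q$-small and that its members have size at most $\ell$. Let $\epsilon\in(0,1)$. Include each element of $X$ independently with probability at least $48q\log(\ell/\epsilon)$. Then the resulting set contains a member of $\mathcal H$ with probability at least $1-\epsilon$.*

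**Proof of the lower bound in Theorem 3.** Put $r=576\log n/\Lambda$. If $r>1/4$, the claim follows from $H\ge1$. Otherwise run greedy elimination with $\lambda=\Lambda/2$. It stalls, and Lemma 5 applies with $q=2/\lambda=4/\Lambda$.

For $x\in U$, form a family $\mathcal H_x$ of subsets of $\{1,\dots,n\}\times V(G_c)$. A word $z_1\dots z_\ell\in\mathcal A_x$ contributes the set $\{(s,z_s):s\le\min\{\ell,n\}\}$. Any subset of this set, read in order of its first coordinates, is a subsequence of the word. So a witness that $\mathcal H_x$ is $q$-small would give $\operatorname{cost}_q(\mathcal A_x)\le1/2$. Hence $\mathcal H_x$ is not $q$-small. Theorem 6 applies with $\ell=n$, $\epsilon=n^{-2}$ and inclusion probability $r=48q\log(n^3)$.

Give each vertex an independent Poisson process of rate 1. The first $T$ arrivals have the law of the sample. With probability $1-e^{-\Omega(n)}$ they include every arrival up to time $1/2$. Divide time into slots of length $2r$, and call $(s,z)$ *present* if $z$ has an arrival in slot $s$. These events are independent, each with probability $1-e^{-2r}\ge r$. Let $K=\lfloor1/(4r)\rfloor$, so that $1\le K\le n$.

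We build a chain in stages. At the start of a stage it has one arrival in each of the slots $1,\dots,s$, its last label is some $x\in U$, and no later slot has been examined. Initially $s=0$ and $x\in U$ is arbitrary.

Examine slots $s+1,s+2,\dots$ until some member of $\mathcal H_x$, shifted by $s$, is entirely present. Conditionally on the past, this happens within $n$ slots with probability at least $1-n^{-2}$. The member found uses exactly the slots just examined, and we append its arrivals to the chain. If the chain now has at least $K$ steps, we stop. Otherwise the word had fewer than $n$ letters, so it was not truncated. The chain again ends in $U$, and a new stage begins.

There are at most $K\le n$ stages, so all succeed with probability at least $1-1/n$. The first $K$ slots end by time $1/2$. Therefore $H\ge K=\Omega(\Lambda/\log n)$ w.h.p. ∎

## D Long Chains on Trees

Here we prove the last assertion of Theorem 3. For a large integer $h$, put $\delta=5^{-h}/4$ and $m=\delta^{-4}$. Take the complete $m$-ary tree of height $h+1$, with leaves at height 0. Then $\log n=\Theta(h^2)$, and $\Lambda=1$ by Lemma 1. We use the Poisson processes of Appendix C.

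Let $v$ have height $j\le h$, and let $I$ be a time interval of length $5^{j-h}/2$. Call $v$ *good for $I$* if the arrivals in its subtree during $I$ contain a chain of at least $2^j$ steps that starts and ends at $v$. Let $\alpha_j$ be the probability of this event. Then $\alpha_0=1-e^{-2\delta}\ge\delta$.

For $j\ge1$, split $I$ into five equal parts. The vertex $v$ is good if it has arrivals in parts 1, 3 and 5, some child is good for part 2, and some child is good for part 4. By independence,

$$\alpha_j\ge\delta^3\big(1-e^{-m\alpha_{j-1}}\big)^2.$$

Since $m\delta^3/2=2\cdot5^h$ and $(1-e^{-2})^2>1/2$, induction gives $\alpha_j\ge\delta^3/2$. Some child of the root is therefore good for $[0,1/2]$ with probability at least $1-e^{-2\cdot5^h}=1-O(1/n)$. Hence $H\ge2^h=2^{\Omega(\sqrt{\log n})}$ w.h.p. ∎

## E Linking and Scheduling the Steps

Here we prove Lemma 2. The sum $Z$ has mean $cE_u$ and independent terms in $[0,\Delta_L]$. A Chernoff bound gives $Z=O(E_u+\Delta_L\log n)$ w.h.p. Also $n\le E_u\le n\Delta_L$, so $\log^2E_u=O(\log^2n+\Delta_L)$.

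We show that lines 1 and 2 of Algorithm 2 take time $O((Z+E_u)/P+\Delta_L+\log^2n)$. For these lines we may assume $P\le E_u$, because $Z/E_u=O(\log n)$. Prefix sums list the $Z$ pairs in order of $t$ in time $O(Z/P+\log E_u)$. It remains to sort them.

**Few cores.** Suppose $P\le\sqrt{E_u}$. There are at most $E_u$ variables. Use two passes of stable counting sort in base $\lceil\sqrt{E_u}\rceil$, with separate counters for each core. This takes time $O(Z/P+\sqrt{E_u})=O((Z+E_u)/P)$.

**Many cores.** Suppose $P>\sqrt{E_u}$. If variable $j$ belongs to $r_j$ updates, split $\{1,\dots,T\}$ into $r_j$ nearly equal intervals, each of length at most $2T/r_j$. A *cell* consists of a variable and one of its intervals. There are $E_u$ cells. The number $m_C$ of pairs in a cell $C$ is binomial with mean at most $2c$. So w.h.p. every $m_C$ is at most some fixed $b=O(\log E_u)$.

Place the pairs in their cells using counters and prefix sums. Then sort each cell by insertion, distributing the cells among cores by prefix sums of $1+m_C^2$. The concatenated cells form the sorted list, and the time is $O((E_u+\sum_Cm_C^2)/P+b^2)$.

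To bound the sum, define

$$Y_t=\sum_{j\in\mathcal S_{i_t}}\min\{b,\ \text{number of earlier pairs in the cell of }(j,t)\}.$$

Then $0\le Y_t\le b\Delta_L$. If all $m_C\le b$, we have $\sum_Cm_C^2=Z+2\sum_tY_t$.

Let $\bar Y_t$ be the expectation of $Y_t$ given the earlier samples. Variable $j$ is used at each step with probability $r_j/n$, so $\sum_t\bar Y_t\le2c\sum_Cm_C=2cZ$. Since $e^y\le1+2y$ on $[0,1]$, the process $\exp\big(\sum_{s\le t}(Y_s-2\bar Y_s)/(b\Delta_L)\big)$ is a supermartingale. Markov's inequality gives $\sum_tY_t\le4cZ+b\Delta_L\ln n$ w.h.p. Finally, $b\ln n=O(P)$ in this regime, which proves the claimed time.

**Execution.** We use the following result of [ABP01]. Consider a computation DAG of unit instructions with out-degree at most two, one root and one final node. Suppose it has $T_1$ nodes and its longest path has $T_\infty$ nodes. Non-blocking work stealing executes it on $P$ dedicated cores in time $O(T_1/P+T_\infty+\log(1/\epsilon))$, with probability at least $1-\epsilon$.

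Represent step $t$ by a binary in-tree with $d_{i_t}$ leaves, followed by the instructions of the update, followed by a binary out-tree with $d_{i_t}$ leaves. Join the out-leaf for variable $j$ to the in-leaf for $j$ of the next step that uses $j$. Attach the unmatched leaves to a root and a final node by balanced binary trees. Each node with two parents needs one atomic flag to detect the second arrival.

This DAG has $T_1=O(\kappa Z)$ and $T_\infty=O(\kappa H_w+\log Z)$. Taking $\epsilon=1/n$ completes the proof. ∎

## F The Black-box Lower Bound

Here we prove Lemma 3. We generate the serial run before the maps. Draw the outputs $y_1,\dots,y_T$ of the steps independently and uniformly. They determine the inputs $v_1,\dots,v_T$. Call $s$ a *parent* of $t$ if $y_s$ supplies a coordinate of $v_t$.

If $s<t$ and $i_s=i_t$, every coordinate of $v_t$ comes from step $s$ or later. Hence $v_s=v_t$ with probability at most $1/Q$. So, except with probability $T^2/Q$, the pairs $(i_t,v_t)$ are distinct. On this event the random maps $u_i$ can be realized by taking independent random maps $g_i$ and resetting the value of $g_{i_t}$ at $v_t$ to $y_t$, for every $t$.

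Consider a modified experiment. An evaluation of $u_{i_t}$ at $v_t$ returns $y_t$, and thereby *completes* $t$, provided that all parents of $t$ were complete when it began. If several $t$ qualify, take the least. Every other evaluation is answered by the original maps $g_i$. In this experiment $y_t$ need not be drawn until $t$ is completed. The outputs of incomplete steps are therefore uniform given everything the algorithm has seen.

When the pairs $(i_t,v_t)$ are distinct, the two experiments agree until the algorithm evaluates some $u_{i_t}$ at $v_t$ while $t$ has an incomplete parent. This requires guessing a uniform coordinate, so it has probability at most $MT/Q$ in total.

If some step is incomplete at the end, the last such step is the parent of no step. Its output is then part of the final model, which the algorithm gets right with probability at most $1/Q$.

Outside these events, a correct run completes every step by a separate evaluation, begun after the parents of that step were completed. Two steps that share a variable are joined by a sequence of parent relations. The run therefore has at least $H$ rounds, lasts at least $\kappa H_w$, and uses at least $\kappa Z$ units of core time. ∎

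## G Data Points of Unequal Length

Here we prove (3). Renumber the updates so that $s_1\le\dots\le s_n$. The expected degree of a shared variable is $\sum_is_i/d\le\sigma$. So w.h.p. all variables have degree at most $r=C(\sigma+\log n)$, for a suitable constant $C\ge1$. Put $t=\lceil\log n\rceil$, $\lambda=64t^2r$ and $q=2/\lambda$.

A *route* of length $k\ge1$ from $x$ is a path $x,j_1,z_1,\dots,j_k,z_k$ in $G_u$ with $z_k>x$. Its weight is $q^k$, and it is *short* if $k\le t$. The expected total weight of routes of length $k$ from $x$ is at most

$$q^k\sigma^{k-1}\sum_{y>x}\frac{s_xs_y}{d}\le(q\sigma)^k\le32^{-k}.$$

Give a tuple of routes the product of their weights. Edge-disjoint routes occur independently, so the ordered $t$-tuples of edge-disjoint routes from $x$ have expected total weight at most $31^{-t}$. By Markov's inequality and a union bound, w.h.p. the following hold for every $x$:

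1. The routes from $x$ that are not short have total weight at most $1/8$.
2. The ordered $t$-tuples of edge-disjoint routes from $x$ have total weight less than $4^{-t}$.

Assume these events and the degree bound. Suppose that greedy elimination stalls at $\lambda$, and let $x$ be the smallest index in the remaining set. Fix fewer than $t$ short routes from $x$. Let $F$ be the set of updates that use one of their variables. Then $|F|\le t^2r$, so $q|F|\le1/32$.

Take a word of $\mathcal A_x$ with no letter in $F$. Choose a shortest subsequence that still forms a walk from $x$ to the same endpoint. This walk is an induced path in $G_c$. Choose a shared variable for each of its edges. These variables are distinct, because the path is induced, so we obtain a route. It uses no variable of the fixed routes, because the word avoids $F$.

Thus $\mathcal A_x$ is covered by the single letters of $F$ together with the words $z_1\dots z_k$ of routes that are edge-disjoint from the fixed ones. By Lemma 5 and property 1, the short routes among these have total weight more than $1/2-1/32-1/8>1/4$. Choosing $t$ routes in succession gives tuples of total weight more than $4^{-t}$, which contradicts property 2.

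So the elimination finishes, and $\Lambda\le\lambda=O((\sigma+\log n)\log^2n)$. ∎
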